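\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{ass}{Assumption}
\newtheorem{algo}{Algorithm}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\lcal}{\mathcal{L}}
\newcommand{\ncal}{\mathcal{N}}

\title{A short proof of graph recovery for Gaussian graphical models\\ on network-linked data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When observations sit on the nodes of a network, their means may drift from node to node while the dependence between variables stays the same. The GNC-lasso of Li, Qian, Levina and Zhu removes such means by Laplacian smoothing and runs the graphical lasso on the residuals. Its main guarantee, a set of error bounds together with recovery of the graph, was obtained from estimates of the fitted means in several norms and an appeal to the primal-dual witness theory of the graphical lasso. We prove the same theorem from two short lemmas, both established from first principles. The residual covariance is an average of independent matrices, so one Chernoff bound controls it. The error of the graphical lasso satisfies an exact positive definite linear equation, so one projection determines its support and its size. No restricted likelihood, series expansion or fixed point theorem is needed. The argument also gives explicit constants, a sharper rate and a weaker sample size requirement.
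\end{abstract}

\section{Introduction}\label{sec:intro}

Measurements taken on the members of a network are seldom identically distributed, because linked individuals tend to resemble each other more than they resemble the population. This matters for graphical modeling. If the means vary and the variation is ignored, it is mistaken for dependence between the variables.

For identically distributed Gaussian data, a standard estimator of the conditional dependence graph is the graphical lasso \citep{yuan2007,friedman2008}, whose support recovery theory is due to \citet{ravikumar2011}. \citet{li2020} adapted it to means that change smoothly over a known network. The main theorem of their paper, stated in its Section~3.3, bounds the error of the resulting GNC-lasso in three norms and shows that it finds the correct graph. The proof has two substantial parts. One controls the error of the fitted means in several norms and propagates it to the residual covariance. The other is imported from \citet{ravikumar2011}: it introduces a second likelihood problem restricted to the true graph, expands a matrix inverse in a series, locates the restricted solution by Brouwer's theorem, and verifies strict dual feasibility.

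In this paper, we replace both parts by direct arguments. For the first, the accuracy of the fitted means is not needed. In the eigenbasis of the Laplacian the rows of the residual matrix are independent, and the bias of their second moments is governed by the trace of the smoother. For the second, write $\Theta=\Sigma^{-1}$ for the precision matrix and $\hat\Theta$ for its estimate. In the identity
\begin{equation}\label{eq:identity}
\Sigma\,(\Theta-\hat\Theta)\,\hat\Theta^{-1}=\hat\Theta^{-1}-\Sigma,
\end{equation}
the optimality conditions make the right side entrywise small before anything is known about $\Theta-\hat\Theta$. We therefore hold the factor $\hat\Theta^{-1}$ fixed and read \eqref{eq:identity} as a linear system for $\Theta-\hat\Theta$, with coefficients that are already under control. What remains is linear algebra.

Section~\ref{sec:model} describes the model and the estimator and reviews earlier proofs. Section~\ref{sec:theory} states the assumptions and the results, and Section~\ref{sec:disc} is a brief discussion. Complete proofs are in Appendix~\ref{app:proofs}.

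\section{Gaussian graphical model with cohesive means}\label{sec:model}

\subsection{Preliminaries}

For a matrix $V$ with rows $V_{i\cdot}$ and columns $V_{\cdot j}$, we write $\norm{V}$ and $\norm{V}_F$ for the spectral and Frobenius norms, and
\[
\norm{V}_\infty=\max_{j,k}|V_{jk}|,\qquad
\norm{V}_{\infty,\infty}=\max_j\sum_k|V_{jk}|,\qquad
\norm{V}_{1,\mathrm{off}}=\sum_{j\ne k}|V_{jk}|.
\]
Note that $\norm{VV'}_\infty\le\norm{V}_{\infty,\infty}\norm{V'}_\infty$. The inner product of two matrices is $\langle V,V'\rangle=\tr(V^TV')$. The support $S(V)$ is the set of ordered pairs $e=(j,k)$ with $V_e\ne0$. For a set $S$ of pairs, $V_S$ is the vector $(V_e)_{e\in S}$.

The observations are linked by a connected undirected network on $n\ge2$ nodes, with adjacency matrix $A$, degrees $d_1,\dots,d_n$ and average degree $\bar d$. Its standardized Laplacian $\lcal_s=(\diag(d_1,\dots,d_n)-A)/\bar d$ has eigenvalues $\tau_1\ge\dots\ge\tau_{n-1}>\tau_n=0$. The corresponding orthonormal eigenvectors form the columns of a matrix $U$.

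\subsection{The model and the two-stage estimator}

The data matrix $X\in\bR^{n\times p}$, $p\ge2$, has independent rows
\begin{equation}\label{eq:model}
X_{i\cdot}\sim\ncal(M_{i\cdot},\Sigma),\qquad i=1,\dots,n,
\end{equation}
where $M\in\bR^{n\times p}$ is unknown and $\Sigma$ is positive definite. We put $\Theta=\Sigma^{-1}$ and $\sigma^2=\max_j\Sigma_{jj}$.

\begin{algo}[GNC-lasso, \citealp{li2020}]\label{algo}
Fix $\alpha,\lambda>0$.
\begin{enumerate}
\item Smooth the data: $\hat M=HX$, where $H=(I+\alpha\lcal_s)^{-1}$.
\item Form $\hat S=\frac1n(X-\hat M)^T(X-\hat M)$ and return
\begin{equation}\label{eq:glasso}
\hat\Theta=\arg\max_{\Omega\succ0}\ \log\det\Omega-\tr(\Omega\hat S)-\lambda\norm{\Omega}_{1,\mathrm{off}}.
\end{equation}
\end{enumerate}
\end{algo}

\subsection{Related work and alternative proofs}

The primal-dual witness method originates with \citet{wainwright2009} and was carried over to problem \eqref{eq:glasso} by \citet{ravikumar2011}. It remains the usual route to support recovery for variants of this problem; see, for instance, \citet{waghmare2023}, \citet{wan2023} and \citet{xie2026}. \citet{graczyk2025} extend it to polyhedral penalties and sharpen it for the graphical lasso, again through a restricted problem and a fixed point argument. They also point out that the deviation threshold stated by \citet{ravikumar2011} needs an additional factor for the original proof to go through. Our proof uses none of these results, and we do not claim to improve on the conditions of \citet{graczyk2025}.

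Several of our ingredients are borrowed. The passage to the Laplacian eigenbasis, the resulting bound on the smoothing bias, and the splitting of the spectrum at the effective dimension come from \citet{li2020}. The separation into a concentration step and a deterministic step, the choice of $\lambda$, and the use of irrepresentability to bound entries outside the support follow \citet{ravikumar2011}. Our tail bound is the textbook proof of Bernstein's inequality. Identity \eqref{eq:identity} is the standard formula for a difference of inverses. Related identities are combined with entrywise bounds by \citet{cai2011}, and an exact linearization by an averaged Hessian is used within a witness construction by \citet{loh2017}.

The closest precedent for our deterministic lemma is \citet[Lemmas~6.1 and~6.2]{vandegeer2009}. They exclude false positives for the least squares lasso by pairing the optimality conditions with the inactive coefficients and recognizing the squared norm of a projection residual. Our contribution at this step is to show that the operator $V\mapsto\Sigma V\hat\Theta^{-1}$ can take the place of their Gram matrix, so that an argument designed for a quadratic loss applies to the log-determinant loss.

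\section{Theoretical properties}\label{sec:theory}

The assumptions below are those of \citet{li2020}.

\subsection{Assumptions on the means and the network}

Cohesion requires each column of $M$ to have little weight on the rough eigenvectors of the Laplacian.

\begin{ass}[Cohesion]\label{ass:cohesion}
There are $\delta,b>0$ such that $B=U^TM$ satisfies, for all $i$ and $j$,
\[
\tau_i^2B_{ij}^2\le n^{-\frac{2(1+\delta)}3-1}\norm{M_{\cdot j}}_2^2
\qquad\text{and}\qquad \norm{M_{\cdot j}}_2^2\le b^2n .
\]
\end{ass}

\begin{defi}[Effective dimension]\label{defi:mA}
$m_A=\min\{m:1\le m\le n-1,\ \tau_{n-m}\ge1/\sqrt m\}$.
\end{defi}

This minimum exists, since $\tr\lcal_s=n$ gives $\tau_1\ge1$. From now on, Algorithm~\ref{algo} is run with $\alpha=n^{(1+\delta)/3}$, and $\Delta=\alpha\tau_{n-1}$.

\subsection{Error bound for the means}

The main theorem will not rely on a bound for $\hat M$. We include the bound of \citet{li2020} for completeness, since it follows in a few lines from the same representation.

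\begin{thm}[Mean error]\label{thm:mean}
Under model \eqref{eq:model} and Assumption~\ref{ass:cohesion}, with probability at least $1-\exp\{-p\sigma^2/(16\norm{\Sigma})\}$,
\[
\frac{\norm{\hat M-M}_F^2}{np}\le\frac{(b^2+2\sigma^2)Q}{n},
\qquad\text{where }\ Q=1+m_A\Big(\frac1{(1+\Delta)^2}+n^{\frac{1-2\delta}3}\Big).
\]
\end{thm}

\subsection{Error bounds for the inverse covariance}

Let $S=S(\Theta)$, which contains the diagonal, and let $s=|S|$. Let $\psi$ be the largest number of nonzero entries in a row of $\Theta$. The matrix $\Gamma=\Sigma\otimes\Sigma$, with entries $\Gamma_{(j,k),(\ell,m)}=\Sigma_{j\ell}\Sigma_{km}$, represents the map $V\mapsto\Sigma V\Sigma$ on $\bR^{p\times p}$. Set
\[
\kappa_\Sigma=\norm{\Sigma}_{\infty,\infty},\qquad
\kappa_\Gamma=\norm{(\Gamma_{SS})^{-1}}_{\infty,\infty}.
\]

\begin{ass}[Irrepresentability]\label{ass:irr}
For some $\rho\in(0,1]$, every pair $e\notin S$ satisfies $\norm{\Gamma_{eS}(\Gamma_{SS})^{-1}}_1\le1-\rho$.
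\end{ass}

Here is the main theorem of \citet{li2020}, with its constants made explicit.

\begin{thm}[Estimation and graph recovery]\label{thm:main}
Suppose model \eqref{eq:model} and Assumptions~\ref{ass:cohesion} and~\ref{ass:irr} hold. With $C=80(b^2+\sigma^2)$, let
\begin{multline}\label{eq:nu}
\nu=C\sqrt{\frac{\log p}n}\,\max\Big\{1,\ \ m_An^{-\frac{1+4\delta}6},\ \ \sqrt{m_A}\,n^{\frac{1-2\delta}6},\\
\sqrt{\frac{\log p}n}\Big(\frac{m_A}{\Delta+1}+1\Big)\big(\sqrt{m_A}\,n^{-\frac{1+\delta}3}+1\big)\Big\},
\end{multline}
and suppose that
\begin{equation}\label{eq:size}
\nu<\frac1{6(1+8/\rho)\,\psi\max\{\kappa_\Sigma\kappa_\Gamma,\ (1+8/\rho)\kappa_\Sigma^3\kappa_\Gamma^2\}}.
\end{equation}
Take $\lambda=8\nu/\rho$. With probability at least $1-2p^{-2}$, both of the following hold.
\begin{enumerate}
\item Error bounds:
\begin{align*}
\norm{\hat\Theta-\Theta}_\infty&\le2(1+8/\rho)\kappa_\Gamma\nu,\\
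\norm{\hat\Theta-\Theta}_F&\le2(1+8/\rho)\kappa_\Gamma\nu\sqrt{s+p},\\
\norm{\hat\Theta-\Theta}&\le2(1+8/\rho)\kappa_\Gamma\nu\min(\sqrt{s+p},\psi).
\end{align*}
\item Support recovery: $S(\hat\Theta)\subseteq S$, with equality if $\min_{e\in S}|\Theta_e|>2(1+8/\rho)\kappa_\Gamma\nu$.
\end{enumerate}
\end{thm}

\begin{rem}
The original statement also assumes $p\ge n^{c_0}$ for some $c_0>0$, $\log p=o(n)$ and $m_A=o(n)$. We keep only the consequence $p\ge2$. Its failure probability is $(p(n-m_A))^{-c}+(pm_A)^{-c'}+p^{-c''}$ for some positive $c,c',c''$. Since $2p^{-2}\le p^{-1}$, Theorem~\ref{thm:main} gives it with $c=c'=c''=1$.
\end{rem}

The proof shows more. The network enters only through $\tr H$, the degrees of freedom of the smoother, and the factor $\kappa_\Sigma^3\kappa_\Gamma^2$ in \eqref{eq:size} can be lowered to $\kappa_\Sigma\kappa_\Gamma$. Define
\begin{equation}\label{eq:nu0}
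\nu_0=16(b^2+\sigma^2)\Big(\sqrt{\frac{\log p}n}+\frac{\log p}n+\frac{\tr H}n\Big).
\end{equation}

\begin{thm}[Sharper form]\label{thm:sharp}
Theorem~\ref{thm:main} remains true if, instead of \eqref{eq:nu} and \eqref{eq:size}, $\nu$ is any number with
\begin{equation}\label{eq:weak}
\nu\ge\nu_0\qquad\text{and}\qquad \psi\kappa_\Sigma\kappa_\Gamma(1+8/\rho)\,\nu\le\rho/4 .
\end{equation}
\end{thm}

To see the gain, consider networks with $m_A\le n^{2/3}$, which include large square lattices \citep[Section~3.1]{li2020}.

\begin{coro}[Lattice-like networks]\label{coro}
Under model \eqref{eq:model} and Assumptions~\ref{ass:cohesion} and~\ref{ass:irr}, let $m_A\le n^{2/3}$, fix any $\delta>0$, and let $b$, $\sigma$, $\psi$, $\kappa_\Sigma$, $\kappa_\Gamma$ and $1/\rho$ be bounded. If $n,p\to\infty$ with $\log p=o(n)$, and $\lambda=8\nu_0/\rho$, then $\norm{\hat\Theta-\Theta}\to0$ in probability.
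\end{coro}

The corresponding corollary of \citet{li2020}, which uses the larger penalty given by \eqref{eq:nu}, asks for $\delta>3/8$ and $\log p=o(n^{\min(1,8\delta-3)/3})$.

\section{Discussion}\label{sec:disc}

The guarantee for the GNC-lasso rests on two facts. Smoothing biases the residual covariance by at most a multiple of $\tr H/n$, and the graphical lasso obeys a linear equation whose coefficients are controlled by its own optimality conditions. The second fact, Lemma~\ref{lem:glasso}, involves neither the network nor Gaussianity. It can replace the witness construction in other settings where \eqref{eq:glasso} is applied to an entrywise accurate covariance estimate. As in the original theorem, the tuning parameters depend on unknown quantities such as $\delta$ and $\rho$. We have not addressed data-driven tuning, or whether another estimator could avoid the term $\tr H/n$.

\appendix

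\section{Proofs}\label{app:proofs}

The smoother $H$ has eigenvectors $U$ and eigenvalues $h_i=1/(1+\alpha\tau_i)\in(0,1]$. Since $U$ is orthogonal, the rows $\xi_1,\dots,\xi_n$ of $U^T(X-M)$ are independent $\ncal(0,\Sigma)$ vectors. Put $a_i=(1-h_i)B_{i\cdot}=h_i\alpha\tau_iB_{i\cdot}$. Assumption~\ref{ass:cohesion} gives $\alpha\tau_i|B_{ij}|\le b$. Hence the rows of $U^T(X-\hat M)$ are the independent vectors
\begin{equation}\label{eq:rows}
y_i=a_i+(1-h_i)\xi_i,\qquad\text{with }\ |a_{ij}|\le bh_i .
\end{equation}
We have $h_n=1$, $h_i\le1/(1+\Delta)$ for $n-m_A<i<n$, and, by Definition~\ref{defi:mA}, $h_i\le\sqrt{m_A}/\alpha$ for $i\le n-m_A$. Therefore
\begin{equation}\label{eq:trace}
\tr(H^q)\le1+\frac{m_A}{(1+\Delta)^q}+n\Big(\frac{\sqrt{m_A}}\alpha\Big)^q,\qquad q=1,2 .
\end{equation}

The first lemma contains all the probability needed for the main theorem.

\begin{lem}[Residual covariance]\label{lem:conc}
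Under model \eqref{eq:model} and Assumption~\ref{ass:cohesion}, with probability at least $1-2p^{-2}$, the diagonal of $\hat S$ is positive and $\norm{\hat S-\Sigma}_\infty\le\nu_0$.
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
By orthogonality of $U$, $\hat S=\frac1n\sum_iy_iy_i^T$. Its diagonal is almost surely positive because $h_1<1$. Let $K=4(b^2+\sigma^2)$ and fix $j,k$. By \eqref{eq:rows},
\[
|\E y_{ij}y_{ik}-\Sigma_{jk}|=|a_{ij}a_{ik}-h_i(2-h_i)\Sigma_{jk}|\le(b^2+2\sigma^2)h_i,
\]
so $|\E\hat S_{jk}-\Sigma_{jk}|\le K\tr H/n$.

For the fluctuation, $g=\xi_{ij}/\sqrt{\Sigma_{jj}}$ is standard normal and $y_{ij}^2\le(b+\sigma|g|)^2\le K(1+g^2)/4$. Thus $\E\exp(y_{ij}^2/K)\le e^{1/4}\sqrt2<2$. As $|y_{ij}y_{ik}|\le(y_{ij}^2+y_{ik}^2)/2$, convexity shows that $z_i=y_{ij}y_{ik}/K$ satisfies $\E e^{|z_i|}\le2$. For $|t|\le1$ we have $e^{tz}\le1+tz+t^2(e^{|z|}-1)$, and hence $\E e^{tz_i}\le\exp(t\,\E z_i+t^2)$. Independence and Markov's inequality now give
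\[
\p\Big(\Big|\sum_i(z_i-\E z_i)\Big|>nt+\frac xt\Big)\le2e^{-x},\qquad 0<t\le1,\ x>0 .
\]
Take $x=4\log p$ and $t=\min(1,\sqrt{x/n})$, so that $nt+x/t\le2\sqrt{nx}+x$. Outside an event of probability at most $2p^{-4}$,
\[
|\hat S_{jk}-\E\hat S_{jk}|\le4K\Big(\sqrt{\frac{\log p}n}+\frac{\log p}n\Big).
\]
Adding the bias and taking a union bound over the $p^2$ entries completes the proof.
\end{proof}

The second lemma is deterministic. Before stating it, we recall why \eqref{eq:glasso} has a unique solution when $\lambda>0$ and $\hat S\succeq0$ has a positive diagonal. For small $t>0$, the matrix $S_t=(1-t)\hat S+t\diag(\hat S)$ is positive definite, agrees with $\hat S$ on the diagonal, and is within $\lambda$ of it elsewhere. The objective is then at most $\log\det\Omega-\tr(\Omega S_t)$, which tends to $-\infty$ when an eigenvalue of $\Omega$ tends to $0$ or $\infty$. So a maximizer exists, and it is unique by strict concavity. Its first-order condition is
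\begin{equation}\label{eq:kkt}
\hat\Theta^{-1}=\hat S+\lambda Z,\qquad\text{where }\ \norm{Z}_\infty\le1\ \text{ and }\ Z_{jk}\hat\Theta_{jk}=|\hat\Theta_{jk}|\ \text{ for }j\ne k .
\end{equation}

\begin{lem}[Graphical lasso]\label{lem:glasso}
Let Assumption~\ref{ass:irr} hold, and let $\hat S\succeq0$ have a positive diagonal and satisfy $\norm{\hat S-\Sigma}_\infty\le\nu$ for some $\nu>0$. Put $\lambda=8\nu/\rho$ and $\varepsilon=\lambda+\nu$. If $\psi\kappa_\Sigma\kappa_\Gamma\varepsilon\le\rho/4$, then
\[
S(\hat\Theta)\subseteq S\qquad\text{and}\qquad\norm{\hat\Theta-\Theta}_\infty\le\tfrac43\kappa_\Gamma\varepsilon .
\]
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:glasso}]
Write $D=\Theta-\hat\Theta$ and $G=\hat\Theta^{-1}-\Sigma$. A pair $e\notin S$ is off the diagonal and has $D_e=-\hat\Theta_e$, so \eqref{eq:kkt} gives
\begin{equation}\label{eq:G}
\norm{G}_\infty\le\varepsilon,\qquad\text{and}\qquad D_eG_e\le-(\lambda-\nu)|D_e|\quad\text{for }e\notin S .
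\end{equation}
On all $p\times p$ matrices, symmetric or not, define the linear map
\[
T(V)=\Sigma V\hat\Theta^{-1}=\Sigma V\Sigma+\Sigma VG .
\]
Identity \eqref{eq:identity} says that $T(D)=G$. Moreover,
\begin{equation}\label{eq:pd}
\langle V,T(V)\rangle=\norm{\Sigma^{1/2}V\hat\Theta^{-1/2}}_F^2>0\qquad\text{for }V\ne0 .
\end{equation}
By \eqref{eq:pd}, the map $V\mapsto T(V)_S$ from matrices supported in $S$ to $\bR^S$ is injective, and hence bijective. So there is a matrix $P$ supported in $S$ with $T(P)_S=G_S$. It is the projection of $D$ in the inner product defined by $T$. We bound $P$ and then show that $D=P$.

Let $R=\Sigma PG$ and $r=\norm{R}_\infty$. The equation for $P$ reads $P_S=(\Gamma_{SS})^{-1}(G-R)_S$, and each row of $P$ has at most $\psi$ nonzero entries. Thus
\[
\norm{P}_\infty\le\kappa_\Gamma(\varepsilon+r)
\qquad\text{and}\qquad
r\le\kappa_\Sigma\,\psi\norm{P}_\infty\,\varepsilon\le\frac\rho4(\varepsilon+r).
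\]
Since $\rho\le1$, it follows that $r\le\rho\varepsilon/3$ and $\norm{P}_\infty\le\frac43\kappa_\Gamma\varepsilon$. For $e\notin S$, Assumption~\ref{ass:irr} gives
\begin{equation}\label{eq:off}
\begin{aligned}
|T(P)_e|&=|\Gamma_{eS}(\Gamma_{SS})^{-1}(G-R)_S+R_e|\\
&\le(1-\rho)(\varepsilon+r)+r\le\varepsilon-\frac{\rho\varepsilon}3\le\varepsilon-2\nu=\lambda-\nu,
\end{aligned}
\end{equation}
where the last inequality uses $\rho\varepsilon\ge\rho\lambda=8\nu$.

Finally, $T(D-P)=G-T(P)$ vanishes on $S$, while $P$ vanishes off $S$. By \eqref{eq:G} and \eqref{eq:off},
\[
\langle D-P,\,T(D-P)\rangle=\sum_{e\notin S}D_e\big(G_e-T(P)_e\big)\le0 .
\]
Now \eqref{eq:pd} forces $D=P$, which proves both claims.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
On the event of Lemma~\ref{lem:conc}, conditions \eqref{eq:weak} allow us to apply Lemma~\ref{lem:glasso}, with $\varepsilon=(1+8/\rho)\nu$. This gives the support inclusion and the entrywise bound. The matrix $D=\Theta-\hat\Theta$ is symmetric and supported in $S$, so
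\[
\norm{D}\le\norm{D}_F\le\sqrt s\,\norm{D}_\infty
\qquad\text{and}\qquad
\norm{D}\le\norm{D}_{\infty,\infty}\le\psi\norm{D}_\infty .
\]
These imply the other two bounds. Lastly, $\hat\Theta_e\ne0$ whenever $|\Theta_e|>\norm{D}_\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
It suffices to check \eqref{eq:weak}. The first, third and fourth terms of \eqref{eq:nu} show that
\begin{equation}\label{eq:three}
\frac\nu C\ge\max\Big\{\sqrt{\frac{\log p}n},\ \ \frac{\sqrt{m_A\log p}}\alpha,\ \ \frac{\log p}n\Big(1+\frac{m_A}{1+\Delta}\Big)\Big\}.
\end{equation}
By \eqref{eq:trace} and $p\ge2$, we get $\tr H/n\le(1/\log2+1/\sqrt{\log2})\,\nu/C\le3\nu/C$. Hence $\nu_0\le16(b^2+\sigma^2)\cdot5\nu/C=\nu$.

Next, $1\le\kappa_\Gamma\norm{\Gamma_{SS}}_{\infty,\infty}\le\kappa_\Gamma\kappa_\Sigma^2$, so $\kappa_\Sigma\kappa_\Gamma\le\kappa_\Sigma^3\kappa_\Gamma^2$. Condition \eqref{eq:size} therefore gives
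\[
\psi\kappa_\Sigma\kappa_\Gamma(1+8/\rho)\,\nu<\frac1{6(1+8/\rho)}<\frac\rho4 .\qedhere
\]
\end{proof}

\begin{rem}
The appendix of \citet{li2020} states a version of the theorem without the condition $p\ge n^{c_0}$, in which $\nu/C$ is a maximum of seven terms. The three terms in \eqref{eq:three} are among them, so the proof above covers that version as well.
\end{rem}

The proof of the main theorem is now complete. It remains to prove the two supplementary statements.

\begin{proof}[Proof of Corollary~\ref{coro}]
By \eqref{eq:trace}, $\tr H/n\le2n^{-1/3}+n^{-\delta/3}$, so $\nu_0\to0$. For large $n$, Theorem~\ref{thm:sharp} applies with $\nu=\nu_0$, and its spectral norm bound tends to zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mean}]
We use Gaussian concentration \citep[Theorem~5.6]{boucheron2013}: an $L$-Lipschitz function $F$ of a standard Gaussian vector satisfies $\p(F>\E F+t)\le\exp\{-t^2/(2L^2)\}$ for all $t>0$.

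The rows of $U^T(\hat M-M)$ are $h_i\xi_i-a_i$, so $F=\norm{\hat M-M}_F$ is a $\norm{\Sigma}^{1/2}$-Lipschitz function of the standard Gaussian vector $(\Sigma^{-1/2}\xi_i)_{i\le n}$. Put $\gamma=\sqrt{(b^2+2\sigma^2)pQ}$. By \eqref{eq:trace}, $\sum_ih_i^2\le Q$. Together with \eqref{eq:rows}, $h_n=1$ and $a_n=0$, this gives
\[
\E F^2\le\sigma^2pQ+b^2p(Q-1)=\gamma^2-p(b^2+\sigma^2Q).
\]
Hence $\E F\le\gamma-t$ for $t=p(b^2+\sigma^2Q)/(2\gamma)$. Since $Q\ge1$,
\[
t^2=\frac p4\cdot\frac{b^2+\sigma^2Q}Q\cdot\frac{b^2+\sigma^2Q}{b^2+2\sigma^2}\ge\frac{p\sigma^2}8 ,
\]
and therefore $\p(F>\gamma)\le\exp\{-p\sigma^2/(16\norm{\Sigma})\}$.
\end{proof}

\end{document}
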